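# A Short Proof of Equal Spreading in Bayesian Interference Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Bayesian Gaussian interference game of Adlakha, Johari, and Goldsmith. Two users privately observe i.i.d. pairs of flat-fading channel gains, and each either concentrates its power in one subchannel or spreads it equally. The main theorem of that work says that spreading is the only symmetric pure Bayes-Nash equilibrium. We derive it from one comparison: spreading always beats concentrating in the opponent's *most crowded* subchannel. This gives existence and uniqueness together, and it also covers mixed strategies and any number of users.

We also give a short proof, for every finite horizon, of a corrected form of their reputation theorem for the repeated entry game. It assumes that entry pays only if the incumbent shares the band, that the incumbent's incident gain is below one, and that the entrant is unsure of the incumbent's one-period preference. The correction is needed because the original entry probability depends on a gain that the entrant cannot observe.

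## 1 Introduction

Devices in an unlicensed band must choose their power allocations with little knowledge of one another. Under strong interference they would do better in disjoint subchannels. It is therefore natural to ask whether devices that all follow the same rule can separate in equilibrium, using only their own channel measurements.

Competitive power allocation with known gains was studied in [3, 8]. In [1], Adlakha, Johari, and Goldsmith made the gains private, and let each user either concentrate its power in one subchannel or spread it equally. Their main result [1, Theorem 2] answers the question in the negative: when the users' gains are i.i.d., both always spread in the only symmetric pure equilibrium.

The proof in [1], which is the only earlier one we know, has two stages. First, a lemma expands the expected payoffs of the concentrated actions, and the equilibrium condition then forces all these actions to be equally likely. Second, the payoffs from concentrating and from spreading are expanded under that distribution and compared term by term.

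In Section 2 we show that both the equalization stage and the payoff expansions can be dropped. Against an *arbitrary* strategy, consider the subchannel in which the opponent concentrates most often. A user who spreads over $K$ subchannels does at least as well as it would on $K$ copies of that subchannel, and hence strictly better than by concentrating there. So in a symmetric equilibrium the most frequent concentrated action is never played. The two properties of the rate that we need, monotonicity in the interference and the inequality $K\log(1+x/K)>\log(1+x)$, are both used in [1]. What we add is the extremal choice of subchannel.

In Section 3, which is independent of Section 2, we treat the reputation theorem of [1]. There the proof is outlined for two periods, and longer horizons are referred to Kreps and Wilson [4]. We correct the statement so that it applies to continuously distributed gains, and verify it directly for every finite horizon. The belief thresholds are those of [4]. Cutoff strategies for a continuum of incumbent types go back to Milgrom and Roberts [6], and indexing types by quantile is a standard device.

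Two related lines of work change the model. Noam, Leshem, and Messer [7] assign the users different subbands in advance, and obtain approximate equilibria with frequency division. Dilmé and Kolb [2] study the entry game with public signals about the incumbent. We use neither prior coordination nor outside signals, and our proofs invoke no result from the papers cited.

## 2 Static Interference Games

This section fixes the model and proves the main theorem. It then applies the same idea to the game in which no gains are observed.

### 2.1 Preliminaries

Two users share $K\ge2$ subchannels. Each has power budget $P>0$, and the noise level is $N_0>0$. The power gain $g_{ji}>0$ from transmitter $j$ to receiver $i$ is the same in all subchannels. We write $-i$ for the opponent of user $i$.

If user $i$ puts power $p$ in a subchannel and the opponent puts power $q$ there, the rate of user $i$ in that subchannel is
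$$
r(p,q)=\frac12\log\left(1+\frac{g_{ii}\,p}{N_0+g_{-i,i}\,q}\right).
$$
Its payoff is the sum of these rates over the subchannels. The rate is decreasing in $q$. Since $(1+x/K)^K>1+x$ for $x>0$, it also satisfies
$$
K\,r(P/K,q)>r(P,q)\qquad\text{for all }q\ge0. \tag{1}
$$

### 2.2 The Bayesian Game

In the *Bayesian Gaussian interference (BGI) game* of [1], user $i$ observes only its *type* $\mathbf g_i=(g_{ii},g_{-i,i})$. It then chooses an action from
$$
S=\{P\mathbf e_1,\dots,P\mathbf e_K,\;P\mathbf 1/K\}.
$$
The action $P\mathbf e_k$ *concentrates* all power in subchannel $k$, and $P\mathbf 1/K$ *spreads* it equally.

A strategy is a measurable map from types to actions, or to lotteries over actions. A pair of strategies is a *Bayes-Nash equilibrium* (BNE) if every type of each user plays only actions that maximize its expected payoff. It is *symmetric* if the two strategies are the same map.

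**Theorem 1.** *Suppose $\mathbf g_1$ and $\mathbf g_2$ are i.i.d. Then the BGI game has exactly one symmetric BNE, pure or mixed: every type of each user plays $P\mathbf 1/K$.*

*Proof.* Fix any strategy of the opponent, and let $\mathbf Q=(Q_1,\dots,Q_K)$ be the resulting random allocation. By independence, its law is the same for every type of user $i$. Put $\alpha_k=\Pr(\mathbf Q=P\mathbf e_k)$, and choose $m$ with $\alpha_m$ largest.

Each $Q_k$ equals $P$ with probability $\alpha_k$, equals $P/K$ when the opponent spreads, and is $0$ otherwise. So the law of $Q_m$ comes from that of $Q_k$ by moving mass $\alpha_m-\alpha_k\ge0$ from $0$ up to $P$. Monotonicity of $r$ and then (1) give, for every type of user $i$,
$$
\underbrace{\sum_{k=1}^K\mathbb E\,r(P/K,Q_k)}_{\text{payoff of }P\mathbf 1/K}
\;\ge\;K\,\mathbb E\,r(P/K,Q_m)
\;>\;\underbrace{\mathbb E\,r(P,Q_m)}_{\text{payoff of }P\mathbf e_m}. \tag{2}
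$$

In a symmetric BNE, therefore, the common strategy never plays $P\mathbf e_m$. Thus $\alpha_m=0$, and so all $\alpha_k$ vanish.

Whenever all $\alpha_k$ vanish, (2) holds for every $m$, so spreading is the unique best response of every type. Hence every type spreads in a symmetric BNE, and this profile is indeed a BNE. $\square$

The pure-strategy case is Theorem 2 of [1]. The argument does not depend on there being only one opponent. With $n$ users, let a type consist of the self gain and the list of $n-1$ incident gains, and let interference powers add.

**Corollary 1.** *With $n\ge2$ users, i.i.d. types, and action set $S$, spreading by every type is the unique symmetric BNE.*

*Proof.* Under a common strategy the opponents' allocations $\mathbf Q_j$ are i.i.d., so the same $m$ serves for all of them. The interference in subchannel $k$ is $\sum_{j\ne i}g_{ji}Q_{jk}$. By independence, replacing $Q_{jk}$ with $Q_{jm}$, one opponent at a time, cannot raise the expected rate. This gives the first inequality in (2), and the rest of the proof is unchanged. $\square$

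### 2.3 The Game with Unknown Gains

Now suppose that neither user observes any gain, and that every allocation of total power at most $P$ is allowed. As in [1], the gains are drawn from a compact set of positive vectors. Looking at the most crowded subchannel recovers [1, Theorem 1 and Corollary 1] without induction on $K$.

**Proposition 1.** *In this game, equal spreading is the unique symmetric pure Nash equilibrium.*

*Proof.* When both users play $\mathbf p$, the marginal payoff of user $i$ in subchannel $k$ is a fixed positive multiple of
$$
\mathbb E\left[\frac{g_{ii}}{N_0+(g_{ii}+g_{-i,i})p_k}\right].
$$
This is positive, so an equilibrium uses the whole budget. It is strictly decreasing in $p_k$, so unless all $p_k$ are equal, it pays to move a little power from the most crowded subchannel to the least crowded one. At $\mathbf p=P\mathbf 1/K$ the marginal payoffs agree, so $\mathbf p$ is a best response by concavity. $\square$

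## 3 The Repeated Game with Entry

We now turn to repeated play between a primary user and a secondary user. We describe the game, explain the correction, and verify the equilibrium.

### 3.1 The Model

We use the reduced game of [1, Section 4.1], with two subchannels and unit self gains. Define
$$
\Pi^{\rm share}=\frac12\log\Big(1+\frac P{N_0}\Big),\qquad
\Pi^{\rm spread}(g)=\log\Big(1+\frac{P/2}{N_0+gP/2}\Big),\qquad
\Pi_0=\Pi^{\rm spread}(0).
$$
The function $\Pi^{\rm spread}$ is strictly decreasing, and direct substitution gives
$$
\Pi_0+\Pi^{\rm spread}(1)=2\Pi^{\rm share}. \tag{3}
$$
So there is a unique $g^*\in(0,1)$ with $\Pi^{\rm spread}(g^*)=\Pi^{\rm share}$.

Periods are counted down, $t=T,\dots,1$. In each one, the secondary either stays out ($X$) or enters at cost $\kappa P$. After entry the primary shares ($SH$) or spreads ($SP$). The payoffs are as follows.

| Outcome | Primary | Secondary |
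|---|---|---|
| $X$ | $\Pi_0$ | $0$ |
| $SH$ | $\Pi^{\rm share}$ | $\Pi^{\rm share}-\kappa P$ |
| $SP$ | $\Pi^{\rm spread}(g_{21})$ | $\Pi^{\rm spread}(g_{12})-\kappa P$ |

The gains are fixed over time. Past actions and $g_{12}$ are public, while only the primary knows $g_{21}$. The primary maximizes its total payoff, and the secondary its current payoff.

**Assumption 1.** *We have $\Pi^{\rm spread}(g_{12})<\kappa P<\Pi^{\rm share}$ and $\Pr(0<g_{21}<1)=1$. The probability $\rho=\Pr(g_{21}<g^*)$ lies in $(0,1)$.*

The first sentence restates the hypotheses in [1]. The second makes explicit that the secondary is uncertain about the primary's one-period preference.

Entry is strictly profitable exactly when the probability of $SP$ is below
$$
d=\frac{\Pi^{\rm share}-\kappa P}{\Pi^{\rm share}-\Pi^{\rm spread}(g_{12})}\in(0,1),
$$
and the secondary is indifferent at $d$.

In the equilibrium stated in [1], an indifferent secondary enters with probability
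$$
\lambda(g_{21})=2-\frac{\Pi_0-\Pi^{\rm spread}(g_{21})}{\Pi_0-\Pi^{\rm share}}.
$$
Since the secondary does not know $g_{21}$, this defines a strategy only if $g_{21}$ has a single possible value above $g^*$. We repair it by evaluating $\lambda$ at a publicly known quantile.

Let $F$ be the distribution function of $g_{21}$, and let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. Write $g_{21}=F^{-1}(U)$, where the *rank* $U$ is uniform on $(0,1]$ and known to the primary. If $F$ has atoms, the primary breaks ties by a private lottery before play begins.

Subtract $\Pi^{\rm share}$ from the primary's payoffs and divide by $\Pi_0-\Pi^{\rm share}$. Then rank $u$ receives
$$
1\ \text{ from }X,\qquad 0\ \text{ from }SH,\qquad -c(u)\ \text{ from }SP,
$$
where $c(u)=1-\lambda(F^{-1}(u))$ is nondecreasing. We have $\lambda(0)=2$, $\lambda(g^*)=1$ and, by (3), $\lambda(1)=0$. Hence $c(u)\in[-1,0]$ for $u\le\rho$, and $c(u)\in[0,1]$ for $u>\rho$.

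### 3.2 A Sequential Equilibrium

Following [5], a *sequential equilibrium* requires optimal play by every type after every history. Beliefs must be limits of Bayesian posteriors under fully mixed strategies that converge to the given ones.

Set $u_t=\rho/d^t$. Starting from $\mu_T=\rho$, define
$$
\mu_{t-1}=\begin{cases}
\mu_t&\text{after }X,\\
\max\{\mu_t,d^{t-1}\}&\text{after }SP,\text{ if }\mu_t>0,\\
0&\text{otherwise.}
\end{cases} \tag{4}
$$
Thus $\mu_t=0$ once the primary has shared. Until then,
$$
\rho\le\mu_t\le\max\{\rho,d^t\}. \tag{5}
$$

**Theorem 2.** *Under Assumption 1, for every finite $T$, the following strategies form a sequential equilibrium in which $\mu_t$ is the secondary's probability that $g_{21}<g^*$.*

1. *The secondary enters if $\mu_t<d^t$ and stays out if $\mu_t>d^t$. If $\mu_t=d^t$, it enters with probability $\lambda(F^{-1}(u_t))=1-c(u_t)$.*
2. *A primary of rank $u\le\rho$ always spreads. A primary of rank $u>\rho$ spreads if and only if $\mu_t>0$ and $u\le u_{t-1}$.*

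By (5), $\mu_t=d^t$ implies $\rho<u_t\le1$, so the entry probability is well defined.

*Proof.* **Beliefs.** While the primary has not shared, the posterior of $U$ is uniform on $(0,\rho/\mu_t]$. This holds at the start, $X$ reveals nothing, and $SP$ truncates the interval at $\rho/d^{t-1}$, in agreement with (4). The probability of $U\le\rho$ is therefore $\mu_t$.

To obtain beliefs at all histories, let ranks above $\rho$ err with probability $\varepsilon<1/2$ at each move, and the other ranks with probability $\varepsilon^{T+1}$. Errors by the secondary reveal nothing. The posteriors converge as $\varepsilon\to0$, because the likelihoods are polynomials in $\varepsilon$ on finitely many intervals of ranks. If no $SH$ has occurred, the limit is the posterior just found. Otherwise, the primary's moves have likelihood at most $\varepsilon^{T+1}$ for $u\le\rho$ and at least $\varepsilon^T$ for $u>\rho$. The limit then gives $U\le\rho$ probability $0=\mu_t$.

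**The secondary.** Under these beliefs, entry meets $SP$ with probability $\min\{1,\mu_t/d^{t-1}\}$. This is below, equal to, or above $d$ according as $\mu_t$ is below, equal to, or above $d^t$. So rule 1 is optimal.

**The primary.** We use induction on $t$, and consider the choice after entry in period $t$. If $t=1$ or $\mu_t=0$, the choice has no effect on later entry, and rule 2 maximizes the current payoff. Otherwise put $s=t-1$. Sharing causes entry in every remaining period, while spreading gives $\mu_s\ge d^s$.

- *Suppose $u\le\rho$.* Spreading throughout earns at least $-c(u)\ge0$ in every period. Sharing now earns at most that much in every period.

- *Suppose $\rho<u\le u_s$.* Sharing yields a total of $0$. Spreading costs $c(u)$ and keeps the secondary out in period $s$ with probability $1$ or $c(u_s)$. Either probability is at least $c(u)$. The primary can avoid all further costs by sharing, so spreading is optimal.

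- *Suppose $u>u_s$.* Sharing again yields $0$. Here $u_s<1$, so $\rho<d^s$, and by (5) spreading gives $\mu_s=d^s$. This rank shares at every later entry, which is optimal by induction. The secondary stays out in period $s$ with probability $c(u_s)$. It enters in every period $j<s$, since its belief is then $0$ or $d^s<d^j$. Spreading thus yields $c(u_s)-c(u)\le0$, so sharing is optimal. $\square$

The entry thresholds and the update rule (4) are those stated in [1]. So is the primary's behavior as the secondary sees it. For $t>1$ and $\mu_t\ge d^{t-1}$, (5) gives $u_{t-1}\ge1$, and every rank spreads. For $t>1$ and $0<\mu_t<d^{t-1}$, the probability of spreading given the history and $U>\rho$ is
$$
\frac{u_{t-1}-\rho}{\rho/\mu_t-\rho}=\frac{\mu_t}{1-\mu_t}\cdot\frac{1-d^{t-1}}{d^{t-1}},
$$
which is the probability $\gamma$ of [1].

Finally, suppose that $g_{21}$ has only one possible value in $[g^*,1)$. Then $c$ is constant on $(\rho,1]$, and the entry probability is the constant $\lambda$ of [1]. Whenever $0<\gamma<1$, rule 2 assigns both actions to ranks with identical payoffs, so both are optimal for all those ranks. The primary may therefore randomize afresh with probability $\gamma$ in each period, which leaves $\mu_t$ unchanged. This is exactly the equilibrium stated in [1].

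## 4 Conclusion

When users with i.i.d. types must either concentrate or spread equally, the single comparison (2) yields both existence and uniqueness of the symmetric equilibrium. In the repeated game under Assumption 1, ordering the primary's types by rank turns Bayesian updating into truncation of an interval. The decision to bluff then reduces to comparing the primary's cost with that of the cutoff rank.
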